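# COUNTING PRINCIPAL COMPONENTS FROM MARGINAL VARIANCES: TWO BASES VERSUS THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Seghouane and Cichocki proposed to select the number of principal components with a criterion that uses the marginal variances of the data instead of the sample eigenvalues. We determine how far this idea can go in Gaussian probabilistic PCA when the principal axes are unknown. The variances of $d$-dimensional data, $d\ge4$, are recorded in $r$ orthonormal bases fixed in advance, and consistency is required at almost every parameter value. One basis can count up to one component. Two bases can count up to two and no further, whatever the bases and the dimension. Three explicit bases count up to about $\sqrt{2d/3}$ components, and no three bases go beyond $\sqrt{2d}+3/2$. When $r$ and $d$ both grow, the largest count is asymptotic to $\min(\sqrt{2rd},d)$. For $d\ge9$ and $3\le r\le d$, a randomly rotated design counts of order $\sqrt{rd}$ components of strength of order $d^{3/4}r^{-1/4}N^{-1/2}$ from $N\gtrsim\sqrt{rd}$ observations. This rate is optimal in the large sample limit.

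## 1. INTRODUCTION

Principal component analysis (PCA) [1] summarizes multivariate data by a few linear combinations, and its user has to decide how many to keep. The probabilistic model of [2] turns this decision into an estimation problem. The usual solutions, from the classical information criteria [3][4] to recent singular Bayesian criteria [5], use the eigenvalues of the sample covariance matrix. They therefore need all of its entries.

The criterion ICPPA of Seghouane and Cichocki [6] uses only the $d$ marginal sample variances. This is attractive because variances can be accumulated by power detectors, without forming any cross products. However, the derivation in [6] takes the covariance matrix to be diagonal, so the coordinates must already be the principal axes. When these axes are unknown, a natural repair is to record the variances in a few more orthonormal bases. We ask how many are needed.

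Related questions arise in covariance sketching and quantum tomography. A perturbation of rank $q$ can be recovered from $O(qd)$ quadratic measurements [7], and a quantum state of rank $q$ from $O(q)$ bases [8][9]. Deciding a rank bound for every state is studied in [10]. Random compression preserves rank and makes the number of measurements depend mainly on $q$ [11][12], and order $q^2$ linear sketches are necessary [11]. To our knowledge, all previous schemes need a number of bases that grows at least linearly with $q$. On the other side, counting measurements does not exclude even a single basis when $q\ll\sqrt d$.

Let $K_r(d)$ be the largest $K$ such that the variances in some $r$ fixed bases allow consistent estimation of every order $q\le K$, at almost every parameter value. For $d\ge4$ we prove

$$K_1(d)=1,\qquad K_2(d)=2,\qquad \sqrt{2d/3}-\tfrac32<K_3(d)<\sqrt{2d}+\tfrac32, \tag{1}$$

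and

$$\frac{K_r(d)}{\min(\sqrt{2rd},\,d)}\to1\quad\text{as }\min(r,d)\to\infty. \tag{2}$$

The main point is the jump between two and three bases. The bound for two bases holds for every pair, however structured. This matters because structure is what makes three bases work: three independent random bases count up to at most five. We also find the order of the smallest signal strength at which counting is possible in large samples.

Section 2 describes the model and the measurements. Section 3 proves the impossibility results. Section 4 constructs the bases, derives the criterion and establishes its consistency and its rate. Section 5 gives a numerical example and section 6 concludes.

## 2. REVIEW OF PROBABILISTIC PCA AND MARGINAL VARIANCES

### 2.1 Description of the model

The observations $\mathbf t_1,\dots,\mathbf t_N\in\mathbb R^d$ are independent with law $N(\mu,\Sigma)$, where

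$$\Sigma=WW^T+\sigma^2I_d,\qquad \sigma^2>0.$$

The matrix $W\in\mathbb R^{d\times q}$ has rank $q\le d-1$, and $q$ is called the order. Put $\nu=N-1$ and

$$S=\frac1\nu\sum_{i=1}^N(\mathbf t_i-\bar{\mathbf t})(\mathbf t_i-\bar{\mathbf t})^T.$$

Then $\nu S$ is a Wishart matrix with $\nu$ degrees of freedom. Up to a common factor, the quantities used in [6] are $v_i=S_{ii}$, and the criterion there is

$$ICPPA(k)=\sum_{i\le k}\ln v_i+(d-k)\ln\Big(\frac1{d-k}\sum_{i>k}v_i\Big)+\frac kN\ln N.$$

If the rows of $W$ have equal length, all the $v_i$ have the same limit, whatever $q$ is. Thus the consistency of ICPPA depends on the choice of coordinates.

Real matrices carry the trace inner product, with norm $\|\cdot\|_F$. The operator norm is $\|\cdot\|$, and $s_j(\cdot)$ is the $j$th largest singular value. Let $G$ be the random symmetric matrix with density proportional to $\exp(-\|G\|_F^2/4)$. We use the following standard fact.

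**(G)** *Fix $d$. If the true covariance $\Sigma_N$ satisfies $\sqrt\nu(\Sigma_N-\Sigma)\to H$ with $\Sigma$ positive definite, then $\sqrt\nu(S-\Sigma)$ converges in total variation to $H+\Sigma^{1/2}G\Sigma^{1/2}$.*

Indeed, for $\Sigma_N=I$ the density of $X=\sqrt\nu(S-I)$ is proportional to $\det(I+X/\sqrt\nu)^{(\nu-d-1)/2}e^{-\sqrt\nu\,\mathrm{tr}X/2}$. This function tends locally uniformly to $e^{-\|X\|_F^2/4}$, and the laws are tight. The general case follows by a convergent affine change of variables.

### 2.2 Description of the measurements

A *design* consists of $r$ orthonormal bases $(u_{b,1},\dots,u_{b,d})$ of $\mathbb R^d$. It depends neither on the data nor on $N$. An *estimator* $\hat q_N$ is a measurable function of $N$ and of the $rd$ variances $u_{b,i}^TSu_{b,i}$, all computed from the same sample.

A design *counts up to* $K\le d-1$ if some estimator satisfies $\hat q_N\to q$ in probability for every $q\in\{0,\dots,K\}$ and Lebesgue almost every $(W,\sigma^2)$ of order $q$. The number $K_r(d)$ is the largest such $K$ over all designs with $r$ bases.

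Let $\mathcal D_b$ be the algebra of matrices that are diagonal in basis $b$. Put

$$\mathcal V=\mathcal D_1+\dots+\mathcal D_r,$$

and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Observing the variances is equivalent to observing $\Pi S$. Since $I$ lies in every $\mathcal D_b$, each basis after the first adds at most $d-1$ to the dimension of $\mathcal V$.

## 3. LIMITS ON THE NUMBER OF COMPONENTS THAT CAN BE COUNTED

### 3.1 Reduction to linear algebra

Say that a matrix $W$ *separates* a linear space $\mathcal U$ of symmetric matrices if $\Omega\in\mathcal U$ and $\Omega W=0$ imply $\Omega=0$. For symmetric $\Omega$,

$$\mathrm{tr}\,\Omega(HW^T+WH^T)=2\,\mathrm{tr}\,H^T\Omega W.$$

Hence $W$ separates $\mathcal U$ exactly when the projection of $WW^T$ onto $\mathcal U$ has a surjective derivative at $W$. The same rank condition governs generic matrix completion [13].

**Lemma 1:** *Suppose that some $d\times p$ matrix separates $\mathcal V$, and let $p\le k<l\le d-1$. Then no estimator is consistent both at almost every parameter of order $k$ and at almost every parameter of order $l$. In particular, the design counts up to at most $p$.*

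**Proof:** Suppose that such an estimator exists, and let $W_0$ be the separating matrix. For $j\in\{k,l\}$ define $f_j(W,\sigma^2)=\Pi(WW^T+\sigma^2I)$ on $\mathbb R^{d\times j}\times(0,\infty)$. Both maps are submersions at $([W_0,0],1)$, where they take the same value $y_0$.

A submersion is a projection in suitable local coordinates. By Fubini's theorem, the image under $f_j$ of a set of full measure therefore contains almost every point of a neighbourhood of $y_0$. Hence there are covariances $\Sigma_k$ and $\Sigma_l$, of orders exactly $k$ and $l$, at which the estimator is consistent and for which $\Pi\Sigma_k=\Pi\Sigma_l=y$.

By (G), the two laws of $\sqrt\nu(\Pi S-y)$ converge in total variation to nondegenerate Gaussian laws $P_k$ and $P_l$ on $\mathcal V$. Let $A_N$ be the set of values of this statistic for which $\hat q_N=k$. Consistency gives $P_k(A_N)\to1$ and $P_l(A_N)\to0$. This is impossible because $P_k$ is absolutely continuous with respect to $P_l$. ∎

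### 3.2 Two bases

The next lemma is the main step of the impossibility proof. It starts from the familiar first order argument for spaces of matrices of bounded rank [14]. It then shows that a certain kernel is an algebra, which reduces the question to finitely many projections.

**Lemma 2:** *For any two orthonormal bases, some $d\times2$ matrix separates $\mathcal D_1+\mathcal D_2$.*

**Proof:** For $W\in\mathbb R^{d\times2}$ consider the linear map

$$L_W:\mathcal D_1\times\mathcal D_2\to\mathbb R^{d\times2},\qquad L_W(A,B)=(A-B)W.$$

Choose $W$ such that

(i) the rank of $L_W$ is as large as possible;

(ii) $(P-Q)W\ne0$ for all orthogonal projections $P\in\mathcal D_1$ and $Q\in\mathcal D_2$ with $P\neq Q$.

There are finitely many pairs in (ii), so both conditions hold outside a null set.

Let $(A,B)\in\ker L_W$. We first claim that

$$(A-B)H\in\operatorname{range}L_W\qquad\text{for every }H\in\mathbb R^{d\times2}. \tag{3}$$

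Take $a_1,\dots,a_\rho$ whose images under $L_W$ form a basis of the range. If (3) failed for some $H$, then for small $\epsilon\ne0$ the vectors $L_{W+\epsilon H}(a_j)$, together with $\epsilon^{-1}L_{W+\epsilon H}(A,B)=(A-B)H$, would be linearly independent. This contradicts (i).

Now put

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad Y=AWJ=BWJ.$$

For $A'\in\mathcal D_1$ the matrix $AA'$ is symmetric, so

$$\mathrm{tr}\,Y^TA'W=\mathrm{tr}\,J^T(W^TAA'W)=0.$$

The second expression for $Y$ gives in the same way $\mathrm{tr}\,Y^TB'W=0$ for $B'\in\mathcal D_2$. Thus $Y$ is orthogonal to the range of $L_W$. By (3), $(A-B)Y=0$. Since $AY=A^2WJ$ and $BY=B^2WJ$, we obtain

$$A^2W=B^2W.$$

So $\ker L_W$ is a subspace of the commutative algebra $\mathcal D_1\times\mathcal D_2$ that is closed under squaring, and hence under products. It contains $(I,I)$. It therefore contains $(f(A),f(B))$ for every polynomial $f$.

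Given an eigenvalue $\lambda$ of $A$ or $B$, choose $f$ equal to 1 at $\lambda$ and to 0 at all other eigenvalues of both matrices. Then $f(A)$ and $f(B)$ are projections, and they are equal by (ii). Thus $A$ and $B$ have the same spectral projections, so $A=B$. ∎

### 3.3 Any number of bases

The following lemma is a consequence of the rank reduction of Barvinok [15] and Pataki [16], whose short argument we recall.

**Lemma 3:** *Let $\mathcal U$ be a space of symmetric $d\times d$ matrices, and let $p$ be the largest integer with $p(p+1)/2\le\dim\mathcal U$. Then some $d\times p$ matrix separates $\mathcal U$.*

**Proof:** If $X$ has $k>p$ columns, there is a nonzero symmetric $k\times k$ matrix $\Delta$ with $X\Delta X^T\perp\mathcal U$. Multiply $\Delta$ by a real number so that its largest eigenvalue is 1. Then $X(I-\Delta)X^T$ is positive semidefinite, has rank less than $k$, and has the same projection onto $\mathcal U$ as $XX^T$.

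Repeating this step shows that the projections of $WW^T$, $W\in\mathbb R^{d\times p}$, cover the projection of the positive semidefinite cone. That set has interior points in $\mathcal U$. By Sard's theorem the derivative is surjective at some $W$. ∎

**Theorem 1:** *Let $d\ge4$. Then $K_1(d)=1$, $K_2(d)=2$, and for every $r\ge2$,*

$$(K_r(d)-1)(K_r(d)-2)\le2(r-2)(d-1). \tag{4}$$

*With two bases, no two orders $2\le k<l\le d-1$ can be distinguished consistently at almost every parameter.*

**Proof:** The vector $\sum_iu_{1,i}$ separates $\mathcal D_1$, so $K_1(d)\le1$ by Lemma 1.

For $r\ge2$, take $W_1$ from Lemma 2 and put $\mathcal U=\{\Omega\in\mathcal V:\Omega W_1=0\}$. This space meets $\mathcal D_1+\mathcal D_2$ only in 0, so $\dim\mathcal U\le(r-2)(d-1)$. Let $W_2$, with $p$ columns, be given by Lemma 3. Then $[W_1,W_2]$ separates $\mathcal V$. By Lemma 1 the design counts up to at most $p+2$, which gives (4). For $r=2$ we have $p=0$, and the last assertion follows as well.

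It remains to attain the values 1 and 2. In the coordinate basis, the population variances are all equal when $q=0$. When $q\ge1$, they are not all equal for almost every $W$.

For a second basis, replace $e_1,\dots,e_4$ by $(e_1\pm e_2)/\sqrt2$ and $(e_3\pm e_4)/\sqrt2$. The two bases determine the diagonal blocks of $\Sigma$ on $\{1,2\}$ and on $\{3,4\}$. The smallest eigenvalues of these blocks both equal $\sigma^2$ when $q\le1$. They differ for almost every $W$ when $q=2$. Testing all these equalities on $S$ with tolerance $N^{-1/4}$ gives consistent estimators. ∎

The upper bounds also hold if the design is drawn once at random, independently of the data. To see this, integrate the error probability of a consistent estimator against a positive probability density on the parameters. Along a subsequence, the error then tends to zero for almost every design and parameter. The proof of Lemma 1 applies to subsequences without change.

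Typical designs fall far short of (4) when $d$ is much larger than $r$.

**Proposition:** *Almost every $r$-tuple of orthonormal bases, with respect to Haar measure, counts up to at most $2r-1$.*

**Proof:** We may assume $2r-1\le d$. By Walecki's classical decomposition, the complete graph on $d$ vertices contains $r-1$ edge-disjoint Hamiltonian paths. Let $X_2,\dots,X_r$ be skew-symmetric matrices whose supports are these paths. Let $W$ be a $d\times(2r-1)$ matrix in which any $2r-1$ rows are independent.

For diagonal matrices $A_1,\dots,A_r$, with $A_2,\dots,A_r$ traceless, put

$$\Omega=A_1+\sum_{b\ge2}(X_bA_b-A_bX_b).$$

Each row of $\Omega$ has at most $2r-1$ nonzero entries, so $\Omega W=0$ implies $\Omega=0$. Since the paths are edge-disjoint and connected, this forces every $A_b$ to vanish.

Put $U_1=I$ and $U_b=e^{\epsilon X_b}$. Then $(U_bA_bU_b^T-A_b)/\epsilon\to X_bA_b-A_bX_b$ as $\epsilon\to0$. After an invertible change of the variables $A_b$, it follows that

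$$(A_1,\dots,A_r)\mapsto\sum_bU_bA_bU_b^TW$$

is injective for small $\epsilon\neq0$. A minor of this map is therefore a nonzero analytic function on the connected manifold $SO(d)^r$. So $W$ separates $\mathcal V$ for almost every design, and Lemma 1 applies. ∎

## 4. ESTIMATION OF THE NUMBER OF PRINCIPAL COMPONENTS

### 4.1 Three bases

We construct three bases whose variances determine a complex compression of $S$ in which white noise cancels. The construction uses polarization with roots of unity, a device familiar from phase retrieval [17]. The point here is to arrange the required vectors into only three orthonormal bases.

Let $m=\lfloor d/3\rfloor$, and let $n$ be the largest integer with $n(n+1)/2\le m$. Then $n>\sqrt{2d/3}-3/2$. Form the $m\times n$ matrix $R_0$ whose rows are $(e_k+e_l)^T$, $1\le k\le l\le n$, followed by zero rows. Put

$$R=R_0(R_0^TR_0)^{-1/2},\qquad P=RR^T.$$

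The columns of $R$ are orthonormal, so $P$ is a projection. If $\rho_j^T$ denotes row $j$ of $R$, the matrices $\rho_j\rho_j^T$ span the real symmetric $n\times n$ matrices.

Split the first $3m$ coordinates of $\mathbf t$ into $f,g,h\in\mathbb R^m$, and put $z=g+\mathrm ih$. For an angle $\phi$, define the unitary matrix $U_\phi=I-P+e^{-3\mathrm i\phi}P$ and the real linear forms

$$x_j(\phi)=\frac1{\sqrt3}\Big(f_j+\sqrt2\,\mathrm{Re}\big[e^{\mathrm i\phi}(U_\phi z)_j\big]\Big),\qquad j=1,\dots,m. \tag{5}$$

Let $\phi_l=2\pi l/9$ for $l=0,\dots,8$. For $b=0,1,2$, basis $b$ consists of the forms $x_j(\phi_l)$ with $l\equiv b\pmod3$, together with the last $d-3m$ coordinates.

Within one basis, $U_{\phi_l}$ is constant and the three angles are spaced by $2\pi/3$. Hence

$$\sum_j\sum_{l\equiv b}x_j(\phi_l)^2=|f|^2+|U_{\phi_b}z|^2=|f|^2+|g|^2+|h|^2.$$

So each of the three families is an orthonormal basis.

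As a function of $\phi$, the form (5) is a trigonometric polynomial of degree two. Its coefficient of $e^{-2\mathrm i\phi}$ is $(Pz)_j/\sqrt6$. Its square has frequencies $-4,\dots,4$, which nine equally spaced angles resolve. Therefore

$$(Pz)_j^2=\frac23\sum_{l=0}^8e^{4\mathrm i\phi_l}x_j(\phi_l)^2.$$

Define the complex $d\times n$ matrix $Z$ by $Z^T\mathbf t=R^Tz$, where the transpose involves no conjugation. Then $(Pz)_j=\rho_j^TZ^T\mathbf t$. Let $v_{l,j}$ be the sample variance of $x_j(\phi_l)$. Summing over the centred observations and dividing by $\nu$ gives

$$\rho_j^T\hat M\rho_j=\frac23\sum_{l=0}^8e^{4\mathrm i\phi_l}v_{l,j},\qquad \hat M=Z^TSZ. \tag{6}$$

These linear equations determine the real and imaginary parts of the symmetric matrix $\hat M$.

The $2n$ columns of $[\mathrm{Re}\,Z,\mathrm{Im}\,Z]$ are orthonormal, so $Z^TZ=0$. The noise thus disappears from the population value:

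$$Z^T\Sigma Z=(Z^TW)(Z^TW)^T. \tag{7}$$

Let $\bar v=\mathrm{tr}\,S/d$, which is the average variance in any one basis. We propose the criterion

$$IC(k)=\frac1{\bar v^2}\sum_{j>k}s_j(\hat M)^2+\frac kN\gamma_N,\qquad k=0,\dots,n, \tag{8}$$

and take $\hat q_N$ to be its smallest minimizer. Equivalently, $\hat q_N$ is the number of singular values of $\hat M$ above $\bar v\sqrt{\gamma_N/N}$. The choice $\gamma_N=\ln N$ gives the penalty of [6].

**Theorem 2:** *Use the three bases above and $\gamma_N=\ln N$. For every $q\le n$, every $\sigma^2$ and almost every $W$, we have $\hat q_N\to q$ almost surely. If one Haar random orthogonal matrix is first applied to all three bases, the same holds for every $W$ of rank $q\le n$.*

**Proof:** The real linear map $W\mapsto Z^TW$ is onto $\mathbb C^{n\times q}$. So $Z^TW$ has full column rank for almost every $W$. This property depends only on the range of $W$, and therefore holds almost surely for each fixed $W$ after a Haar rotation.

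When it holds, (7) is the product of an injective and a surjective map, and has rank $q$. The law of the iterated logarithm gives $\|S-\Sigma\|=O(\sqrt{\ln\ln N/N})$ almost surely. The first $q$ singular values of $\hat M$ thus have positive limits, while the others are $o(\sqrt{\ln N/N})$. Since $\bar v$ has a positive limit, $\hat q_N=q$ eventually. ∎

Theorems 1 and 2 prove (1).

### 4.2 Many bases

To match the constant in (4), almost every recorded variance must contribute to one square block of $S$.

**Theorem 3:** *Let $d\ge4$, $s\ge1$, $\ell=\lfloor\sqrt{d-1}\rfloor$ and $L=\min(s\ell,d)$. If $r\ge s(s+5)/2+2$, some design with $r$ bases determines the leading $L\times L$ block of $S$. Consequently $K_r(d)\ge L-1$.*

**Proof:** Split $\{1,\dots,L\}$ into at most $s$ groups of size at most $\ell$. Let $E_a$ be the coordinate projection onto group $a$. We need an orthonormal basis $(u_i)$ with two properties:

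(a) for $a\ne b$, the matrices $E_au_iu_i^TE_b$ span the whole $(a,b)$ block;

(b) for each $a$, the matrices $E_au_iu_i^TE_a$ span the symmetric matrices on group $a$.

Each of these finitely many conditions says that an analytic function on $SO(d)$ does not vanish. It is therefore enough to satisfy them one at a time. We view the $u_i^T$ as the rows of an orthogonal matrix, and note that changing the sign of a row affects neither property.

For (b), construct the columns of group $a$ in the same way as $R$ in section 4.1, and complete them to an orthogonal matrix. For (a), let the groups have sizes $\alpha$ and $\beta$. Take the $\alpha\beta$ rows $(e_k^T,e_l^T)$, then the row $(\mathbf 1^T,-\mathbf 1^T)$, then zero rows. This is possible because $\alpha\beta+1\le d$. The two blocks of columns are orthogonal to each other. Orthonormalize each block separately, which preserves the spanning property, and complete the matrix.

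Put $F_a=I-2E_a$. Let $T_a$ rotate disjoint pairs of coordinates in group $a$ through distinct angles in $(0,\pi)$, leaving at most one coordinate of that group unpaired. It fixes all other coordinates. The design consists of the coordinate basis and the bases

$$(u_i),\quad(F_au_i),\quad(F_aF_bu_i)\ \ (a<b),\quad(T_au_i),\quad(T_aF_au_i).$$

There are at most $2+3s+s(s-1)/2=s(s+5)/2+2$ of them. With $v(u)=u^TSu$,

$$v(u)-v(F_au)-v(F_bu)+v(F_aF_bu)=8(E_au)^TS(E_bu),$$

$$v(T_au)+v(T_aF_au)-v(u)-v(F_au)=2(E_au)^T(T_a^TST_a-S)(E_au).$$

By (a), the first identity determines the off-diagonal blocks. By (b), the second determines each diagonal block up to a symmetric matrix that commutes with $T_a$. Such a matrix preserves each rotated plane, since the angles are distinct, and it is scalar on each of them. It is therefore diagonal, and the coordinate basis removes this ambiguity.

Finally, let $q\le L-1$. For almost every $W$, exactly $q$ eigenvalues of the leading block of $\Sigma$ exceed its smallest eigenvalue. Counting the sample eigenvalues that exceed the smallest by $N^{-1/4}$ is consistent. ∎

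For $r\ge7$ we can take $s=\lfloor\sqrt{2r}-5/2\rfloor$. Together with (4), this gives

$$\min\Big\{\big(\sqrt{2r}-\tfrac72\big)\big(\sqrt d-1\big),\,d\Big\}-1\le K_r(d)\le\min\Big\{\sqrt{2rd}+\tfrac32,\,d-1\Big\},$$

which proves (2).

### 4.3 The smallest components that can be counted

For $q\ge1$, define the *strength* of the weakest component by

$$\theta=\frac{s_q(W)^2}{\mathrm{tr}\,\Sigma/d}.$$

The design of Theorem 3 also determines a matrix $Z^TSZ$ for which $[\mathrm{Re}\,Z,\mathrm{Im}\,Z]$ has $2n$ orthonormal columns, with $n=\lfloor L/2\rfloor$. For $d\ge9$ and $3\le r\le d$, the better of our two constructions therefore has

$$n\ge\max\big(2,\ c\sqrt{rd}\,\big),$$

where $c>0$ is an absolute constant. We apply one Haar random orthogonal matrix to all the bases of this design.

**Theorem 4:** *Let $d\ge9$ and $3\le r\le d$.*

*(a) For every $\delta\in(0,1)$ there are constants $c_\delta$ and $C_\delta$, depending only on $\delta$, with the following property. Use (8) with $\gamma_N=c_\delta n$. Suppose that $N\ge C_\delta n$, that $q\le n/2$, and that either $q=0$ or*

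$$\theta\ge C_\delta\,d^{3/4}r^{-1/4}N^{-1/2}.$$

*Then $P(\hat q_N\ne q)\le\delta$, where the probability is over the rotation and the data.*

*(b) Let $\theta_N=0.1\,d^{3/4}r^{-1/4}N^{-1/2}$. Let $P_0$ correspond to $\Sigma=I$. For a unit vector $w$, let $P_w$ correspond to $I+\theta_N(ww^T-I/d)$, which has order one and strength $\theta_N$. For every fixed or random design with $r$ bases and every estimator,*

$$\liminf_{N\to\infty}\Big[P_0(\hat q_N\ne0)+\sup_wP_w(\hat q_N\ne1)\Big]\ge0.9.$$

**Proof of (a):** We use the following bound [18]. For $j\ge k$, the singular values of a real standard Gaussian $j\times k$ matrix lie within $\sqrt k+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$. When $q=0$, the statements below about $s_q$ are omitted.

Scale so that $\mathrm{tr}\,\Sigma=d$, which gives $\sigma\le1$. In law,

$$\nu S=(WX+\sigma E)(WX+\sigma E)^T,$$

where $X$ and $E$ are independent standard Gaussian matrices with $\nu$ columns. Multiply both on the right by an orthogonal matrix, depending only on $X$, that takes $X$ to $[X_1,0]$ with $X_1$ of size $q\times q$. This does not change the law of $E$. Write $Z^TE=[\Xi_1,\Xi_2]$ accordingly. The real and imaginary parts of its entries are independent standard Gaussians, and

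$$\nu\hat M=HH^T+\sigma^2\Xi_2\Xi_2^T,\qquad H=Z^TWX_1+\sigma\Xi_1\in\mathbb C^{n\times q}. \tag{9}$$

We claim that there is $b=b(\delta)\ge1$ such that, when $\nu/n$ is large enough in terms of $\delta$, the following hold together with probability at least $1-\delta$:

$$\|\Xi_1\|\le b\sqrt n,\qquad s_q(X_1)\ge\tfrac12\sqrt\nu,\qquad\|\Xi_2\Xi_2^T\|\le b\sqrt{n\nu},$$

$$\tfrac12\le\bar v\le2,\qquad s_q(Z^TW)^2\ge\frac{\theta n}{bd}.$$

The first two follow from the quoted bound. So does the third: if $\Xi$ stacks the real and imaginary parts of $\Xi_2$, then

$$\Xi_2\Xi_2^T=[I,\mathrm iI]\big(\Xi\Xi^T-(\nu-q)I\big)[I,\mathrm iI]^T.$$

The fourth follows from Chebyshev's inequality, since $\bar v$ has mean 1 and variance at most $2/\nu$.

For the fifth, rotation invariance lets us fix $Z$ and take the range of $W$ to be that of a standard Gaussian $d\times q$ matrix $A$. With $\Gamma=Z^TA$, we have $s_q(Z^TW)\ge\sqrt\theta\,s_q(\Gamma)/\|A\|$. Choose $b'=b'(\delta)\ge1$ so that $\|A\|\le b'\sqrt d$ and $\|\Gamma\|\le b'\sqrt n$, except with probability $\delta/4$.

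For a unit vector $x\in\mathbb C^q$, the vector $\Gamma x$ is standard Gaussian in $\mathbb R^{2n}$. Bounding its density gives $P(|\Gamma x|\le\eta\sqrt n)\le(e\eta^2/2)^n$. For $\eta\le1$, the unit sphere has a net of mesh $\eta/(2b')$ with at most $(6b'/\eta)^{2q}\le(6b'/\eta)^n$ points. Hence

$$P\Big(s_q(\Gamma)\le\tfrac12\eta\sqrt n,\ \ \|\Gamma\|\le b'\sqrt n\Big)\le(3eb'\eta)^n.$$

This is at most $\delta/4$ for a small $\eta=\eta(\delta)$, which proves the claim.

Now work on the event of the claim. Since $HH^T$ has rank at most $q$, (9) gives

$$s_{q+1}(\hat M)\le b\sqrt{n/\nu}.$$

The hypothesis on $\theta$ gives $\theta\ge C'd/\sqrt{n\nu}$, where $C'$ can be made as large as we wish by increasing $C_\delta$. Since $\nu\ge n$,

$$s_q(H)\ge\Big(\tfrac12\sqrt{C'/b}-b\Big)(n\nu)^{1/4}.$$

Also $s_q(HH^T)\ge s_q(H)^2$. For large $C'$, (9) therefore gives $s_q(\hat M)\ge7b\sqrt{n/\nu}$. With $c_\delta=9b^2$, the threshold $3b\bar v\sqrt{n/N}$ lies strictly between these two bounds. So $\hat q_N=q$.

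**Proof of (b):** This adapts the second moment argument used by Li and Woodruff [19] for sketching the operator norm. Fix the design. Put $h=\theta_N\sqrt N$ and $Q_w=\Pi(ww^T-I/d)$. The matrix $Q_w$ is traceless because $I\in\mathcal V$. By (G), the statistic $\sqrt\nu\,\Pi(S-I)$ converges in total variation to $\Pi G$ under $P_0$, and to $hQ_w+\Pi G$ under $P_w$.

Let $w$ be uniform on the sphere. For a traceless symmetric $\Omega$ with $\|\Omega\|_F=1$, we have $E(w^T\Omega w)^2=2/(d(d+2))$. Summing over an orthonormal basis of the traceless part of $\mathcal V$ gives $E\|Q_w\|_F^2\le2r/d$. So the event $\mathcal E=\{\|Q_w\|_F^2\le200r/d\}$ has probability at least $0.99$.

Let $\pi$ be the law of $w$ given $\mathcal E$. The chi-square divergence between the limiting mixture under $\pi$ and the limiting null law satisfies

$$1+\chi^2=E_{\pi\otimes\pi}\exp\big(\tfrac12h^2\,\mathrm{tr}\,Q_wQ_{w'}\big),\qquad\mathrm{tr}\,Q_wQ_{w'}=w'^TQ_ww'.$$

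Fix $w\in\mathcal E$, so that $\|h^2Q_w/d\|_F^2\le0.02$. Write a uniform $w'$ as $\xi/|\xi|$ with $\xi$ standard Gaussian. Jensen's inequality in $|\xi|^2$ gives

$$E\,e^{h^2w'^TQ_ww'/2}\le E\,e^{h^2\xi^TQ_w\xi/(2d)}=\det(I-h^2Q_w/d)^{-1/2}\le e^{0.01}.$$

The last step uses $\mathrm{tr}\,Q_w=0$ and $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$. Thus $1+\chi^2\le e^{0.01}/0.99$, and the total variation distance is at most $\sqrt{\chi^2}/2<0.08$.

The sum of the two errors, averaged over $\pi$, therefore has lower limit at least $0.92$. Replacing $\pi$ by the uniform law costs at most $0.01$. The uniform law does not depend on the design, so Fatou's lemma covers random designs. ∎

## 5. NUMERICAL EXAMPLE

Table 1 evaluates the bounds for several dimensions. Its entries come from Theorems 1 and 2 and the Proposition; no simulation is involved.

Table 1: Number of components that can be counted.

| $d$ | 20 | 100 | $10^3$ | $10^4$ | $10^6$ |
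|---|---|---|---|---|---|
| One basis | 1 | 1 | 1 | 1 | 1 |
| Best two bases | 2 | 2 | 2 | 2 | 2 |
| Three independent random bases, at most | 5 | 5 | 5 | 5 | 5 |
| The three bases (5), at least | 3 | 7 | 25 | 81 | 815 |
| Any three bases, at most | 7 | 15 | 46 | 142 | 1415 |

The simulation in [6] has $d=20$ and $q=10$. In that dimension, the proof of Theorem 1 gives a separating matrix with at most ten columns for any four bases. With unknown axes, at least five bases are therefore needed to distinguish ten components from eleven. When $d\ge198$, three bases suffice for the same task.

## 6. CONCLUSION

Marginal variances can replace sample eigenvalues in estimating the order of Gaussian probabilistic PCA, even when the principal axes are unknown. In large dimension, exactly three fixed bases are needed to count beyond two components at almost every parameter value. Three bases already reach order $\sqrt d$, with the penalty $k\ln N/N$ of [6]. For many bases in large dimension, the largest count is determined with its sharp constant.

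Two questions remain open. The bounds in (1) for three bases differ by a factor $\sqrt3$. Also, our impossibility results do not cover bases that change with $N$ or are chosen from variances already observed.
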